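# Probability-Flow ODE in Function Spaces without Itô Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Na, Lee, Yun and Lim (2025) showed that the marginals of an SDE in a Hilbert space satisfy the Fokker–Planck–Kolmogorov equation of a probability-flow ODE (PF-ODE). We give a short proof from first principles, for a general drift and an operator-valued diffusion coefficient. It uses the ordinary chain rule, integration by parts against a complex exponential, and Fourier inversion. It needs neither Itô's formula, nor the forward equation of the SDE, nor a trace computation.

## 1 Introduction

The PF-ODE of Song et al. (2021) replaces the noise in a diffusion model by a deterministic drift built from the score. Its usual derivation manipulates densities, which are unavailable for diffusion models on function spaces (Kerrigan et al., 2023; Lim et al., 2023).

Na et al. (2025, Theorem 3.1) obtained the PF-ODE in a Hilbert space, with the logarithmic gradient of a measure in place of the score. Their proof imports the second-order forward equation of the SDE, which rests on Itô's formula. It then computes two Fréchet derivatives of a cylindrical function, expands a trace over a Cameron–Martin basis, resums it, and integrates by parts. We know of no other proof for general drifts. Zhang and Scott (2025) recover the ODE as a rectified flow for the variance-preserving SDE, using the explicit form of its marginals. In $\mathbf R^n$, the treatments of general drifts by Song et al. (2021) and Cont (2026) also start from the second-order equation.

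We work with characteristic functions instead, as Albergo et al. (2025) do for stochastic interpolants in $\mathbf R^n$. The individual devices are known:

- Exponentials are standard test functions in Hilbert spaces (Bogachev et al., 2010), and the Fourier form of a Fomin derivative is classical (Bogachev, 2010).
- Additive noise is routinely subtracted to obtain a random ODE (Da Prato and Zabczyk, 2014).
- The evolution equation of the characteristic function is usually derived from Itô's formula (Uy and Grigoriu, 2020) or from a small-time expansion (Denisov et al., 2009).

**Contributions.**

- We combine these devices into an elementary proof of the theorem of Na et al. (Theorem 3.1). The only probabilistic input is that a Wiener integral has independent Gaussian increments.
- We make explicit the conventions left implicit in the original statement, and check that they lose no generality (Appendix C). The proof does not depend on that check.

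## 2 Preliminaries

### 2.1 The Euclidean case

For $dX_t=b\,dt+\sigma(t)\,dW_t$ in $\mathbf R^n$, with density $p_t$, the PF-ODE has velocity $b-\frac12\sigma\sigma^\top\nabla\log p_t$. In Fourier variables the noise acts as multiplication by the number $-\frac12k\cdot\sigma\sigma^\top k$. The score term acts in the same way, because

$$\int e^{ik\cdot x}\,\nabla\log p_t(x)\,p_t(x)\,dx=-ik\int e^{ik\cdot x}p_t(x)\,dx .$$

Both facts can be stated without a density.

### 2.2 Analysis on a Hilbert space

Let $\mathcal H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and write $L^\top$ for the adjoint of an operator $L$ in $\mathcal H$. Let $Q$ be a positive trace-class operator with orthonormal eigenbasis $\{\varphi_j\}$ and eigenvalues $\lambda_j>0$. Put $x_j=\langle\varphi_j,x\rangle$, $E_m=\operatorname{span}(\varphi_1,\dots,\varphi_m)$ and $E=\bigcup_mE_m$.

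The inner product of the Cameron–Martin space $\mathcal H_Q=Q^{1/2}\mathcal H$ satisfies $\langle u,Qg\rangle_{\mathcal H_Q}=\langle u,g\rangle$. This formula extends the pairing to all $u,g\in\mathcal H$.

**Test functions.** A test function is $F(x)=f(x_1,\dots,x_m)$, where the *profile* $f$ is smooth, complex-valued, and bounded together with each of its derivatives. Its derivative along $h$ is $\partial_hF=\sum_{j\le m}h_j\,\partial_jF$. The main example is

$$e_k(x)=e^{i\langle k,x\rangle},\qquad \partial_he_k=i\langle k,h\rangle e_k\qquad(k\in E).$$

We write $\hat\mu(k)=\int e_k\,d\mu$.

Fix $\chi\in C_c^\infty(\mathbf R^m)$ equal to $1$ near $0$. The *cut-offs* $F_n$ of $F$ have profiles $\chi(\cdot/n)f$. They converge to $F$ boundedly and pointwise, and the same holds for each derivative.

**Weak formulation.** A family $(\mu_t)$ satisfies the Fokker–Planck–Kolmogorov equation of the ODE $dY_t=v_t(Y_t)\,dt$ if, for all test functions $F$ and all $t\in[0,T]$,

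$$\int F\,d\mu_t-\int F\,d\mu_0=\int_0^t\Big(\int\partial_{v_s}F\,d\mu_s\Big)ds.\tag{1}$$

Here $\partial_{v}F(x)$ is the derivative of $F$ at $x$ along $v(x)$, which Na et al. write as $\langle DF,v\rangle_{\mathcal H_Q}$.

**Logarithmic gradient.** A probability measure $\mu$ is Fomin differentiable along $h$ if some $\rho_h^\mu\in L^1(\mu)$ satisfies

$$\int\partial_hF\,d\mu=-\int F\rho^\mu_h\,d\mu\tag{2}$$

for all test functions $F$. Its logarithmic gradient along $\mathcal H_Q$ is a map $\rho^\mu_{\mathcal H_Q}:\mathcal H\to\mathcal H$ with $\langle\rho^\mu_{\mathcal H_Q},h\rangle_{\mathcal H_Q}=\rho^\mu_h$ for $h\in\mathcal H_Q$.

Na et al. use profiles that vanish at infinity. Their derivatives must vanish there too, since they are again used as test functions. By cut-off and dominated convergence, (2) for that class implies (2) for ours. Our larger class therefore leaves the hypothesis unchanged and strengthens the conclusion.

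## 3 The Probability-Flow ODE via Characteristic Functions

Let $W$ be a $Q$-Wiener process with respect to a filtration $(\mathcal F_t)$, and let $X$ be an adapted solution of

$$dX_t=B(t,X_t)\,dt+G(t)\,dW_t,\qquad X_0\sim\mathbf P_0.\tag{3}$$

Here $B:[0,T]\times\mathcal H\to\mathcal H$ is Borel, and $G$ is a measurable family of bounded operators on $\mathcal H$. This includes Hilbert–Schmidt operators and multiples of the identity. Write $B_t=B(t,\cdot)$, and let $C(t)=G(t)QG(t)^\top$ be the covariance of the noise. Throughout,

$$\int_0^T\operatorname{Tr}C(t)\,dt<\infty,\qquad\mathbb E\int_0^T|\langle\varphi_j,B_t(X_t)\rangle|\,dt<\infty\quad\text{for each }j.\tag{4}$$

These conditions say that the stochastic integral and the weak formulation are defined (Appendix C.1).

Let $A(t)=G(t)G(t)^*$, where the star is the adjoint for $\langle\cdot,\cdot\rangle_{\mathcal H_Q}$. This is how the original proof uses $A(t)$. The two adjoints agree when $G(t)$ commutes with $Q$, as for the VP, VE and sub-VP SDEs, and Appendix C.2 settles the other reading completely. The coordinates of the score term are then (Appendix A.2)

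$$\big\langle k,A(t)\rho^\mu_{\mathcal H_Q}\big\rangle=\rho^\mu_{C(t)k},\qquad k\in E.\tag{5}$$

Like the original, the following statement presupposes that this score term exists. We need it only for almost every $t$.

**Theorem 3.1** (Na et al., 2025). *The laws $\mu_t=\operatorname{Law}(X_t)$ satisfy the Fokker–Planck–Kolmogorov equation of the probability-flow ODE*

$$dY_t=v_t(Y_t)\,dt,\qquad v_t=B_t-\tfrac12A(t)\rho^{\mu_t}_{\mathcal H_Q},\qquad Y_0\sim\mathbf P_0.\tag{6}$$

The proof is in Appendix B and rests on two observations. First, adding to $X_t$ all the noise that is *still to come* gives a process with absolutely continuous paths. The ordinary chain rule applies to it, and the added noise factors out of the characteristic function by independence. This replaces the forward equation. Second, the noise acts on $e_k$ through the single number $\langle k,C(t)k\rangle$, which is also what (2) produces in the direction $C(t)k$. This replaces the derivative and trace computations.

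## 4 Conclusion and Future Work

The PF-ODE in a Hilbert space follows from a scalar computation at each frequency $k$. No smoothness of the drift and no time-integrability of the score is required.

As in Na et al., the result concerns the equation satisfied by the marginals. Whether (6) generates a unique flow is a separate question. Cont (2026) gives sufficient conditions and a counterexample in finite dimensions, and it would be useful to extend those conditions to $\mathcal H$.

# Appendix

## A Mathematical Preliminaries

### A.1 Wiener integrals

Let $N_t=\int_t^TG(s)\,dW_s$. The variable $\langle k,N_t\rangle$ is independent of $\mathcal F_t$ and is a centered Gaussian with variance $\int_t^T\langle k,C(s)k\rangle\,ds$. For a step function $G$ this is immediate from the definition of $W$. The general integral is an $L^2$ limit of such variables, and the limit preserves both properties.

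### A.2 The score term in coordinates

Since $\langle Gu,Qg\rangle_{\mathcal H_Q}=\langle u,G^\top g\rangle=\langle u,QG^\top g\rangle_{\mathcal H_Q}$, we have $G^*Q=QG^\top$ and hence $AQ=C$. If $A$ acts boundedly on $\mathcal H$, then $C=C^\top=QA^\top$, and

$$\langle k,A\rho^\mu_{\mathcal H_Q}\rangle=\langle\rho^\mu_{\mathcal H_Q},QA^\top k\rangle_{\mathcal H_Q}=\rho^\mu_{Ck},$$

which is (5). Otherwise $A\rho^\mu_{\mathcal H_Q}$ is interpreted by moving $A$ across the pairing, as in the last lines of the original proof. Then (5) is its definition, and its existence includes the requirement $Ck\in\mathcal H_Q$.

## B Proof of Theorem 3.1

**Theorem** (Theorem 3.1, restated). *Equation (1) holds for $\mu_t=\operatorname{Law}(X_t)$ and the field $v_t$ in (6).*

*Proof.* We first prove (1) for $F=e_k$, with $k\in E$ fixed. Put $q(t)=\langle k,C(t)k\rangle$.

**Step 1: add the future noise.** By (3),

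$$Z_t:=X_t+N_t=Z_0+\int_0^tB_s(X_s)\,ds .$$

So $\langle k,Z_t\rangle$ is absolutely continuous in $t$, and the ordinary chain rule gives

$$e_k(Z_t)=e_k(Z_0)+\int_0^ti\langle k,B_s(X_s)\rangle\,e_k(Z_s)\,ds .$$

Now $e_k(Z_s)=e_k(X_s)\,e_k(N_s)$. The second factor is independent of $X_s$ and has mean $\gamma(s)=\exp\big(-\frac12\int_s^Tq\big)$. Taking expectations, as (4) permits, we get

$$\gamma(t)\hat\mu_t(k)=\gamma(0)\hat\mu_0(k)+\int_0^t\gamma(s)\int i\langle k,B_s\rangle e_k\,d\mu_s\,ds .$$

Multiply by $1/\gamma$, which is absolutely continuous with derivative $-q/(2\gamma)$. The product rule yields

$$\hat\mu_t(k)-\hat\mu_0(k)=\int_0^tR(s,k)\,ds,\qquad R(s,k):=\int\Big(i\langle k,B_s\rangle-\tfrac12q(s)\Big)e_k\,d\mu_s.\tag{7}$$

**Step 2: integrate by parts.** Take $F=e_k$ and $h=C(s)k$ in (2). By (5),

$$i\,q(s)\int e_k\,d\mu_s=-\int\big\langle k,A(s)\rho^{\mu_s}_{\mathcal H_Q}\big\rangle e_k\,d\mu_s .$$

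Multiplying by $i/2$ and substituting in $R$ gives, for almost every $s$,

$$R(s,k)=\int i\langle k,v_s\rangle e_k\,d\mu_s=\int\partial_{v_s}e_k\,d\mu_s.\tag{8}$$

The exceptional set of times does not depend on $k$. Equations (7) and (8) are (1) for $e_k$.

**Step 3: superpose.** By (4), the function $g(s)=\|C(s)\|+\sum_{j\le m}\int|\langle\varphi_j,B_s\rangle|\,d\mu_s$ is integrable. Also $|R(s,k)|\le(\|k\|+\|k\|^2)\,g(s)$ for $k\in E_m$.

If the profile of $F$ has compact support, Fourier inversion gives $F=\int_{E_m}a(k)e_k\,dk$ with $a$ rapidly decreasing. Integrating (7) and (8) against $a(k)\,dk$ gives (1). Fubini's theorem applies to (7) by the bound on $R$, and to (8) because the coordinates of $v_s$ lie in $L^1(\mu_s)$.

For general $F$, apply this to the cut-offs $F_n$. The inner integrals in (1) converge for almost every $s$. They are bounded by a fixed multiple of $g(s)$, since (2) bounds each score term $\int(\partial_jF_n)\,\rho^{\mu_s}_{C(s)\varphi_j}\,d\mu_s$ by $\|C(s)\|\operatorname{Lip}(\partial_jF_n)$. Dominated convergence gives (1) for $F$. $\qquad\blacksquare$

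## C Scope of the Statement

Nothing here is used in the proof above. We check that our conventions exclude no valid case of the original theorem.

### C.1 Integrability and the differential form

Let $\mathcal L_tF=\partial_{B_t}F+\frac12\sum_{j,l}\langle\varphi_j,C(t)\varphi_l\rangle\,\partial_j\partial_lF$ be the generator of (3). The weak formulation of Na et al. requires $\mathcal L_tF$ to be integrable for each of their test functions, and hence $\partial_BF$ as well. Let $\nu$ be the measure used for this requirement: $\mu_t(dx)\,dt$ for the integrated equation, or $\mu_t$ at a fixed time. We claim that each $\langle\varphi_j,B\rangle$ then lies in $L^1(\nu)$.

The profiles on $\mathbf R^j$ that vanish at infinity with all their derivatives form a Fréchet space. On it, $f\mapsto\|\partial_BF\|_{L^1(\nu)}$ is a finite seminorm, and it is lower semicontinuous by Fatou's lemma. By the uniform boundedness principle it is continuous. It is therefore bounded on the profiles $\chi(y/n)\sin y_j$ and $\chi(y/n)\cos y_j$. Letting $n\to\infty$, Fatou's lemma gives

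$$(|\cos x_j|+|\sin x_j|)\,|\langle\varphi_j,B\rangle|\in L^1(\nu),$$

which proves the claim. For $\nu=\mu_t(dx)\,dt$, this is the second condition in (4).

Na et al. write their equations in differential form. Equation (1) gives that form for almost every $t$. No more can hold for measurable coefficients, which can be altered at a single time without changing $X$.

The fixed-time statement is also covered. Since $R(t,k)=\int\mathcal L_te_k\,d\mu_t$, Fourier inversion and cut-off turn (8) into

$$\int\mathcal L_tF\,d\mu_t=\int\partial_{v_t}F\,d\mu_t$$

at every $t$ where $v_t$ is defined and has integrable coordinates. This uses no integrability in time. So the differential equation for the PF-ODE holds at every such time at which the forward equation assumed by Na et al. holds.

### C.2 The adjoint in the ambient space

Suppose the star is read as the adjoint in $\mathcal H$. Put $A'=GG^\top$ and $v'_t=B_t-\frac12A'(t)\rho^{\mu_t}_{\mathcal H_Q}$. The same proof covers every case in which the theorem remains true.

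**Proposition C.1.** *Equation (1) holds for $v'$ if and only if, for almost every $t$,*

$$\langle k,QA'(t)k\rangle=\langle k,C(t)k\rangle\quad\text{for all }k\in E.\tag{9}$$

*This is so whether one uses our test functions or those of Na et al.*

*Proof.* We have $\langle k,A'\rho^\mu_{\mathcal H_Q}\rangle=\rho^\mu_{QA'k}$. Step 2 with $h=QA'(t)k$ therefore gives

$$\int\partial_{v'_t}e_k\,d\mu_t=R(t,k)+\delta(t,k),\qquad\delta(t,k)=\tfrac12\big\langle k,(C(t)-QA'(t))k\big\rangle\,\hat\mu_t(k).$$

If (9) holds, then $\delta=0$. Polarization gives $(\lambda_l+\lambda_j)\langle\varphi_l,A'\varphi_j\rangle=2\langle\varphi_l,C\varphi_j\rangle$. Hence $\|QA'\varphi_j\|\le2\|C\|$, and Step 3 applies as before.

Conversely, suppose (1) holds for $v'$, and let $F=\int_{E_m}a(k)e_k\,dk$ have a compactly supported profile. Comparison with (7) shows that $\int_{E_m}a(k)\delta(t,k)\,dk=0$ for almost every $t$. Let the profile range over a countable set that is dense in the Schwartz space. Since $\delta(t,\cdot)$ is continuous with at most quadratic growth, it vanishes on $E_m$ for almost every $t$. Finally, $\hat\mu_t\ne0$ near the origin, so (9) follows by homogeneity. $\qquad\blacksquare$

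Condition (9) can fail. Suppose $\lambda_1\ne\lambda_2$, and take $B=0$ and $X_0\sim\mathcal N(0,Q)$. Let $G$ exchange $\varphi_1$ and $\varphi_2$ and annihilate the other basis vectors. Then $\mu_t=\mathcal N(0,Q+tC)$ has logarithmic gradient $x\mapsto-Q(Q+tC)^{-1}x$, a bounded diagonal map. At $k=\varphi_1$, the two sides of (9) are $\lambda_1$ and $\lambda_2$. For general $G$, the star must therefore be the Cameron–Martin adjoint, as in Theorem 3.1.
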